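# Minimax Joint Estimation of Sparse Multilayer Networks with Unequal Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The layers of a multiplex network share their vertices, but may differ in sparsity, smoothness and importance. Song and Olhede bounded the weighted mean integrated squared error (WMISE) of their multi-network histogram when an oracle supplies the group labels. We remove the oracle and determine the minimax WMISE, up to constants independent of the number of layers. The weights are arbitrary, and each layer has its own sparsity, Hölder exponent and Hölder constant. The rate has three terms. The first is a layer-wise fitting error. The second, the cost of unknown labels, is a maximal weighted sum rate of a Gaussian multiple-access channel whose users are the layers. The third is the cost of aligning all layers by one measure-preserving map, and it can make the joint risk polynomially larger than the weighted sum of the single-layer risks. A penalized histogram attains the rate without knowing the parameters of the layers.

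*Keywords:* multiplex network, joint graphon estimation, minimax rate, network histogram, polymatroid, optimal transport.

## 1. Introduction

This paper determines how accurately the generating mechanism of a sparse multiplex network can be estimated when its layers are unequal. Such a network records several kinds of relationship on one vertex set. In a village survey, for example, visits between households may be common while joint temple attendance is rare. Song and Olhede [20] model such data by a scaled set of graphons, in which each layer has its own graphon and sparsity, and the latent vertex positions are shared.

For one layer, blockmodel approximation leads to the network histogram [18] and to least squares estimators with optimal rates for the edge probabilities [11, 15]. Klopp, Tsybakov and Verzelen [15] also bound the integrated error for Hölder graphons. Lower bounds on that error for step graphons appear in [15, 17]. For several layers, Pensky [19] studies penalized least squares when the layers are ordered in time, and Dufour and Olhede [9] bound the integrated error for decorated graphons. Smoothing methods that exploit similarity between layers are developed in [6, 13, 14]. These works do not give rates for layers whose sparsity levels have different orders.

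The closest result is the main theorem of [20], which allows such sparsity levels. It is an upper bound for an estimator built from oracle labels, with one bandwidth and one Hölder exponent $\alpha\le1$ for all layers. Guarantees with estimated labels are left open there.

We propose a penalized multi-network histogram that uses only the observed edges, and prove upper and lower bounds that match without logarithmic gaps. Two of the three terms in our rate are together never of larger order than the oracle bound of [20], and can be polynomially smaller. The remaining term is the unavoidable price of losing the oracle. Our main contribution is to identify how the layers combine. Label errors combine through a polymatroid, and alignment errors through a transport problem whose cost may be neither convex nor concave.

Section 2 reviews the model and the earlier bounds. Section 3 defines the estimator, and Section 4 states the results. Section 5 gives examples, and Section 6 discusses limitations. The proofs are in the Supplementary Material.

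## 2. Background

We write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min(a,b)$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. For arrays indexed by pairs $i<j$, let $\langle u,u'\rangle_n=\binom n2^{-1}\sum_{i<j}u_{ij}u'_{ij}$, with norm $\|\cdot\|_n$.

### 2.1 Scaled Set of Graphons

Let $\xi_1,\dots,\xi_n$ be unobserved i.i.d. $U(0,1)$ variables. Given these, we observe independent edges
$$A^{(\ell)}_{ij}\sim\text{Bernoulli}\{\rho_\ell f^{(\ell)}(\xi_i,\xi_j)\},\qquad i<j,\ \ell\in[L].$$
Here $\rho_\ell\in(0,1)$, and $f^{(\ell)}$ is symmetric with $0\le\rho_\ell f^{(\ell)}\le1$ and $\iint f^{(\ell)}=1$. All parameters, including $L$, may depend on $n$.

For $\alpha>0$, put $q=\lceil\alpha\rceil-1$. We say that $f$ is $\text{Hölder}^\alpha(M)$ if its partial derivatives of orders $1,\dots,q$ are bounded by $M$, and each derivative $\partial f$ of order $q$ satisfies $|\partial f(u)-\partial f(u')|\le M\|u-u'\|_2^{\alpha-q}$. For $\alpha\le1$ this is the condition of [20]. Let $\mathcal F$ be the class of $\mathbf f=(f^{(1)},\dots,f^{(L)})$ as above for which each $f^{(\ell)}$ is $\text{Hölder}^{\alpha_\ell}(M_\ell)$.

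Given weights $w_\ell\ge0$, not all zero, define
$$\delta_w^2(\widehat{\mathbf f},\mathbf f)=\inf_\sigma\sum_{\ell=1}^Lw_\ell\iint\big|\widehat f^{(\ell)}(\sigma(x),\sigma(y))-f^{(\ell)}(x,y)\big|^2dx\,dy,$$
and $\text{WMISE}_w(\widehat{\mathbf f})=\mathbb E\,\delta_w^2(\widehat{\mathbf f},\mathbf f)$. The infimum is over measure-preserving bijections of $[0,1]$, up to null sets, and one $\sigma$ serves all layers. The WMISE of [20] uses the *sparsity weights* $w_\ell^*=\rho_\ell/\sum_l\rho_l$.

### 2.2 Multi-Network Histogram

The oracle multi-network histogram sorts the vertices by $\xi_i$, forms groups of size $h$, and averages each layer over the resulting blocks. Let $\bar\rho=L^{-1}\sum\rho_\ell$ and $\overline{M^2\rho}=L^{-1}\sum M_\ell^2\rho_\ell$. For a common $\alpha\le1$, Theorem 4.2 of [20] bounds its WMISE by
$$\frac1{\bar\rho}\left\{2^\alpha\Big(\frac hn\Big)^{2\alpha}\overline{M^2\rho}+\frac{2\overline{M^2\rho}}{(2n)^\alpha}+\frac1{h^2}\right\}\{1+o(1)\}.\tag{2.1}$$
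Balancing the first and last terms gives the order $(n^2\bar\rho)^{-\alpha/(1+\alpha)}$. For one layer with unknown labels and $\rho\ge C/n$, Corollary 3.6 of [15] gives an upper bound of order
$$(n^2\rho)^{-\beta/(1+\beta)}+\frac{\log(n\rho)}{n\rho}+n^{-\beta},\qquad\beta=\alpha\wedge1.\tag{2.2}$$

## 3. Method

The estimator separates the resolution of the labels from the resolution at which each layer is fitted. It uses upper bounds $\alpha_+\ge\alpha_\ell$ and $M_+\ge M_\ell$. Put $F=1+4M_+$.

### 3.1 Penalized Multi-Network Histogram

Let $K,k\ge1$ be integers and $\mathbf z\in[K]^n$. Let $\mathcal V(\mathbf z,k)$ consist of the arrays $\{P(z_i/K,z_j/K)\}_{i<j}$ with entries in $[-F,F]$, where $P$ is symmetric and is a polynomial of degree at most $\lceil\alpha_+\rceil-1$ on each cell of the regular $k\times k$ grid. When $\alpha_+=1$, these are histograms.

Let $\widehat\rho_\ell$ be the edge density of layer $\ell$. If the weights are prescribed numbers, put $\widehat w_\ell=w_\ell$. For the unknown sparsity weights, put $\widehat w_\ell=\widehat\rho_\ell$. Divide the layers into *tiers*
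$$G_m=\Big\{\ell:\ \widehat\rho_\ell>0,\ \ 2^{m-1}<\frac{\widehat w_\ell}{n\widehat\rho_\ell}\le2^m\Big\},\qquad m\in\mathbb Z.$$
A candidate fit $\Theta$ for $G_m$ consists of an integer $K$, one label vector $\mathbf z\in[K]^n$, and, for each $\ell\in G_m$, an integer $k_\ell$ and an array $\vartheta^{(\ell)}\in\mathcal V(\mathbf z,k_\ell)$. Its criterion is
$$\sum_{\ell\in G_m}\widehat w_\ell\Big\|\frac{A^{(\ell)}}{\widehat\rho_\ell}-\vartheta^{(\ell)}\Big\|_n^2+\lambda\,\mathrm{pen}(\Theta),\qquad\mathrm{pen}(\Theta)=2^m\Big(\log K+\frac1n\sum_{\ell\in G_m}k_\ell^2\Big).\tag{3.1}$$
A minimizer exists because each $\mathcal V(\mathbf z,k)$ is compact and the penalty diverges with $K$ and $k_\ell$.

### 3.2 Algorithm

1. Compute the edge densities and the tiers.
2. In each nonempty tier, minimize (3.1) to obtain arrays $\widehat\theta^{(\ell)}$. For layers in no tier, set $\widehat\theta^{(\ell)}\equiv1$.
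3. Extend each array symmetrically with unit diagonal, and return $\widehat f^{(\ell)}(x,y)=\widehat\theta^{(\ell)}_{\lceil nx\rceil\lceil ny\rceil}$.

**Remark 3.1.** With sparsity weights there is one tier, so all nonempty layers share one labelling, as in [20]. Layer-specific bandwidths were explored numerically in the supplement of [20]. Penalties of this kind follow [3, 19], and piecewise polynomial approximation of graphons is used in [23].

## 4. Theoretical study

### 4.1 Main Results

Put $\beta_\ell=\alpha_\ell\wedge1$, and define
$$s_\ell=n\rho_\ell M_\ell^2,\qquad v_\ell=\frac{w_\ell}{n\rho_\ell},\qquad\psi(t)=\sum_{\ell=1}^Lw_\ell M_\ell^2t^{2\beta_\ell}.$$
Thus $s_\ell$ is a signal-to-noise ratio per vertex, and $\psi(t)$ measures the loss from displacing a latent position by $t$. The three terms of the rate are
$$R_{\rm fit}=\frac1n\sum_{\ell=1}^Lv_\ell(1+ns_\ell)^{1/(1+\alpha_\ell)},$$
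$$R_{\rm lab}=\int_0^\infty\log\Big(1+\sum_{\ell:\,v_\ell>u}s_\ell\Big)du,\qquad R_{\rm ali}=\frac1{\sqrt n}\min_{n^{-1/2}\le t\le1}\frac{\psi(t)}t.$$

**Condition 4.1.** Fix $0<\alpha_-\le1/2$, $\alpha_+\ge1$ and $M_+>0$. Let $n\ge2$. For every $\ell\in[L]$:

i) $\alpha_-\le\alpha_\ell\le\alpha_+$ and $0<M_\ell\le M_+$;

ii) $\rho_\ell\le1/2$ and $n^2\rho_\ell M_\ell^2\ge1$.

Part ii) is needed only for the lower bound. When $M_\ell\asymp1$, it allows layers with a bounded expected number of edges.

**Theorem 4.2 (WMISE with estimated labels).** *Assume Condition 4.1 i). There is $\lambda_0=\lambda_0(\alpha_+,M_+)$ such that, for $\lambda\ge\lambda_0$ and for either prescribed weights or sparsity weights, the estimator of Section 3 satisfies*
$$\sup_{\mathbf f\in\mathcal F}\text{WMISE}_w(\widehat{\mathbf f})\le C\,(R_{\rm fit}+R_{\rm lab}+R_{\rm ali}).$$
*The constant $C$ depends only on $\alpha_-,\alpha_+,M_+$ and $\lambda$.*

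**Theorem 4.3 (Minimax lower bound).** *Assume Condition 4.1. For all weights, every estimator $\widetilde{\mathbf f}$, even one that knows all $(\rho_\ell,\alpha_\ell,M_\ell)$, satisfies*
$$\sup_{\mathbf f\in\mathcal F}\text{WMISE}_w(\widetilde{\mathbf f})\ge c\,(R_{\rm fit}+R_{\rm lab}+R_{\rm ali}),$$
*where $c>0$ depends only on $\alpha_-,\alpha_+,M_+$. If the estimator is also given the ranks of the $\xi_i$, the lower bound $c(R_{\rm fit}+R_{\rm ali})$ still holds.*

To interpret $R_{\rm lab}$, order the layers so that $v_1\ge\dots\ge v_L$, and put
$$S_\ell=s_1+\dots+s_\ell,\qquad r_\ell=\log(1+S_\ell)-\log(1+S_{\ell-1}).\tag{4.1}$$
Write $s(T)=\sum_{\ell\in T}s_\ell$. Then
$$R_{\rm lab}=\sum_\ell v_\ell r_\ell=\max\Big\{\sum_\ell v_\ell x_\ell:\ x_\ell\ge0,\ \sum_{\ell\in T}x_\ell\le\log(1+s(T))\ \text{ for all }T\subseteq[L]\Big\}.\tag{4.2}$$
The first equality follows by telescoping inside the integral. The second, which the proofs do not use, is the greedy rule for polymatroids [10]. The feasible set is the capacity region of a complex Gaussian multiple-access channel with signal-to-noise ratios $s_\ell$ [21].

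Substituting the sparsity weights gives a direct comparison with (2.1).

**Corollary 4.4.** *Under Condition 4.1, with sparsity weights and a common exponent $\alpha$, the minimax WMISE is of order*
$$\frac{\sum_\ell(1+n^2\rho_\ell M_\ell^2)^{1/(1+\alpha)}}{n^2L\bar\rho}+\frac{\log(1+nL\overline{M^2\rho})}{nL\bar\rho}+\frac{\overline{M^2\rho}}{\bar\rho}\,n^{-\max(\alpha\wedge1,\,1/2)}.$$

Let $\alpha\le1$. By Jensen's inequality, the first term is at most $(1+n^2\overline{M^2\rho})^{1/(1+\alpha)}/(n^2\bar\rho)$. For every $h\le n$, this is at most twice the sum of the first and last terms of (2.1). The third term is at most the middle term of (2.1). Hence the order of the oracle bound is attainable without an oracle exactly when the second term is at most of that order.

**Remark 4.1.** The simplified rate $(n^2\bar\rho)^{-\alpha/(1+\alpha)}$ displayed in [20] omits the middle term of (2.1). For dense layers and $1/3<\alpha<1$, Theorem 4.3 shows that this simplified rate cannot hold uniformly over $\mathcal F$, even with oracle labels. The bound (2.1) itself is unaffected. For $L=1$ and $\alpha<1/2$, our last term is also smaller than that of (2.2), but we claim no priority for the single-layer case.

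### 4.2 Mean Integrated Squared Errors

Equal weights give the MISE considered in [20, Section 4.2]. The next statement follows from Theorems 4.2 and 4.3 and from (4.2).

**Proposition 4.5.** *Assume Condition 4.1, with $w_\ell=1/L$, $M_\ell=1$ and a common $\alpha$. Order the layers so that $d_\ell=n\rho_\ell$ is nondecreasing. The minimax MISE is of order*
$$\frac1L\sum_{\ell=1}^L\left\{(nd_\ell)^{-\frac\alpha{1+\alpha}}+\frac1{d_\ell}\log\Big(1+\frac{d_\ell}{1+d_1+\dots+d_{\ell-1}}\Big)\right\}+n^{-\max(\alpha\wedge1,\,1/2)}.$$

The label term of each layer involves only the layers preceding it in this order. Thus, in the worst case, sparse layers help one another, while much denser layers do not help them. A dense layer need not reveal the features of the latent position on which a sparse layer depends.

## 5. Examples

We take $M_\ell=1$ and the sparsity weights, and assume Condition 4.1.

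**Example 5.1 (Near-empty layers).** Let $\alpha=1$. Take one layer with $\rho=1/2$ and $\lceil\sqrt n\rceil$ layers with $\rho=1/n$. At its best bandwidth, the oracle bound (2.1) has order $n^{-3/4}$. Our estimator attains the minimax rate $(\log n)/n$ without an oracle.

**Example 5.2 (How many layers replace the oracle).** For $L$ layers with common sparsity $\rho$ and $\alpha\ge1$, the rate is
$$(n^2\rho)^{-\alpha/(1+\alpha)}+\frac{\log(1+nL\rho)}{nL\rho}+\frac1n.$$
If $\alpha=1$ and $n^2\rho\to\infty$, the oracle order $(n^2\rho)^{-1/2}$ is attainable if and only if $L$ is at least of order $\rho^{-1/2}\log(n^2\rho)$. If $\rho=1/n$ and $L=n$, no layer is uniformly consistently estimable on its own, yet the joint rate is $n^{-\alpha/(1+\alpha)}$. Unlike (2.2), it keeps improving beyond $\alpha=1$.

**Example 5.3 (The price of a common alignment).** Take two layers with $(\rho_1,\alpha_1)=(1/2,1)$ and $(\rho_2,\alpha_2)=(n^{-1/2},2/5)$. Their separate minimax rates are $(\log n)/n$ and $n^{-3/7}$, whose weighted sum has order $n^{-13/14}$. However, $\psi(t)/t\asymp t+n^{-1/2}t^{-1/5}$ is smallest at $t\asymp n^{-5/12}$, so the joint minimax rate is $n^{-11/12}$. The smooth layer favours moving every latent position slightly, while the rough layer favours moving a few positions far. One map $\sigma$ has to compromise.

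## 6. Discussion

We have determined the minimax WMISE for a scaled set of graphons, uniformly in the number of layers, their weights and their individual parameters. Joint modelling can sharply reduce the cost of unknown labels. Requiring one alignment for all layers can also introduce a cost that no layer has on its own.

Our estimator is the global minimizer of a combinatorial criterion. We give no polynomial-time implementation, and the results do not cover the greedy likelihood search of [20]. The constants are not optimized. It also remains to decide when one estimator can be optimal for all weight vectors at once.

---

# Supplementary Material

## A. Notation

Constants $C$ and $c$ may change from line to line, and depend only on the quantities allowed in the theorems. The Hölder condition and $\iint f^{(\ell)}=1$ give
$$|f^{(\ell)}(x,y)-f^{(\ell)}(x',y')|\le M_\ell\big(|x-x'|^{\beta_\ell}+|y-y'|^{\beta_\ell}\big),\qquad|f^{(\ell)}-1|\le2M_\ell.\tag{A.1}$$
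The function $\psi$ is increasing, and $\psi(ut)\le u^2\psi(t)$ for $u\ge1$. In particular, $\psi(1)/n\le R_{\rm ali}$.

For the upper bound, put $\theta^{(\ell)}_{ij}=f^{(\ell)}(\xi_i,\xi_j)$, $E^{(\ell)}=A^{(\ell)}/\rho_\ell-\theta^{(\ell)}$, and
$$Z_\ell(\mathbf z,k)=n^2\rho_\ell\sup_{h\in\mathcal V(\mathbf z,k)-\theta^{(\ell)}}\Big(4|\langle E^{(\ell)},h\rangle_n|-\tfrac14\|h\|_n^2\Big)_+.$$

For the lower bound, $\delta$ denotes $\delta_w$ for one layer of weight one, and $I$ denotes mutual information. A *$K$-code* is a map $X:[0,1]\to\mathbb R^K$ with the following properties, where $\xi\sim U(0,1)$:

- Each $X(x)$ equals $au$, with $a\in[0,1]$ and $u\in\{\pm e_1,\dots,\pm e_K\}$.
- Given $\|X(\xi)\|=a$, the vector $X(\xi)$ is uniform on $\{\pm ae_1,\dots,\pm ae_K\}$.
- $\mathbb P(\|X(\xi)\|=1)\ge1/4$.

Let $\mathcal B_K$ be the set of symmetric $K\times K$ matrices with zero diagonal, off-diagonal entries $\pm1$, and operator norm at most $8\sqrt K$. For $B\in\mathcal B_K$, put $g_{X,B}(x,y)=X(x)^{\rm T}BX(y)$. This function is symmetric, is bounded by one, and integrates to zero.

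## B. Proofs of the main results

Theorem 4.2 rests on Lemmas C.1 and C.2, and Theorem 4.3 on Lemmas C.3–C.6.

### B.1 Proof of Theorem 4.2

Both sides are homogeneous in $w$, so for sparsity weights we may take $w_\ell=\rho_\ell$. Layers of weight zero can be discarded. By Lemma C.2, it suffices to bound $\mathbb E\sum_\ell w_\ell\|\widehat\theta^{(\ell)}-\theta^{(\ell)}\|_n^2$.

**Estimated sparsity.** Put $\eta_\ell=\widehat\rho_\ell/\rho_\ell-1$. A U-statistic of order two has variance at most $2/n$ times that of its kernel. Conditioning on the $\xi_i$ and using (A.1) therefore gives $\mathbb E\eta_\ell^2\le4/(n^2\rho_\ell)+8M_\ell^2/n$. Hence
$$\sum_\ell w_\ell\,\mathbb E\eta_\ell^2\le C(R_{\rm fit}+R_{\rm ali}).\tag{B.1}$$
Call a layer *good* if $|\eta_\ell|\le1/2$, and *bad* otherwise. Good layers satisfy $w_\ell/2\le\widehat w_\ell\le2w_\ell$. Bad layers satisfy $\max(w_\ell,\widehat w_\ell)\le6w_\ell\eta_\ell^2$.

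Every good layer of $G_m$ satisfies $\widehat w_\ell/(n^2\rho_\ell)\le2^{m+1}/n$ and belongs to the deterministic set
$$T_m=\{\ell:2^{m-2}<v_\ell\le2^{m+1}\}.$$
Each layer lies in three of these sets.

**An oracle inequality in each tier.** Let $\ell\in G_m$, and drop the layer index. Put $Y=A/\widehat\rho$ and $h=\vartheta-\theta$, where $\vartheta\in\mathcal V(\mathbf z,k)$. Then
$$\|Y-\vartheta\|_n^2-\|Y-\theta\|_n^2=\|h\|_n^2-2\langle Y-\theta,h\rangle_n.\tag{B.2}$$
We have $Y-\theta=(E-\eta\theta)/(1+\eta)$. For a good layer it follows that
$$2|\langle Y-\theta,h\rangle_n|\le4|\langle E,h\rangle_n|+4F|\eta|\,\|h\|_n\le\tfrac12\|h\|_n^2+\frac{Z(\mathbf z,k)}{n^2\rho}+16F^2\eta^2.$$
For a bad layer the left side is at most $4F(1+F)$, since $Y$ is nonnegative with average one.

Let $d(\Theta)=\sum_{\ell\in G_m}\widehat w_\ell\|\vartheta^{(\ell)}-\theta^{(\ell)}\|_n^2$. With $C_0$ and $\Xi$ from Lemma C.1, the weighted sum of the cross terms in (B.2) has absolute value at most
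$$\tfrac12d(\Theta)+2C_0\,\mathrm{pen}(\Theta)+\zeta_m,\qquad\zeta_m=\frac{2^{m+1}}n\Xi(T_m)+C\sum_{\ell\in G_m}w_\ell\eta_\ell^2.$$
This holds for all candidates simultaneously. So if $\lambda\ge\lambda_0=2C_0$, the minimizer $\widehat\Theta$ satisfies
$$d(\widehat\Theta)\le3d(\Theta)+4\lambda\,\mathrm{pen}(\Theta)+4\zeta_m\qquad\text{for every }\Theta.\tag{B.3}$$

**Choice of candidate.** Take $K=\lfloor(1+s(T_m))^{1/(2\alpha_-)}\rfloor$ and $z_i=\lceil K\xi_i\rceil$.

For a good layer, take $k_\ell=\lceil(1+ns_\ell)^{1/(2+2\alpha_\ell)}\rceil$. On each grid cell, use the Taylor polynomial of $f^{(\ell)}$ of degree $\lceil\alpha_\ell\rceil-1$ at the centre. This piecewise polynomial is symmetric and is bounded by $1+2M_\ell+(e-1)M_\ell\le F$. Taylor's theorem and (A.1) give
$$|\vartheta^{(\ell)}_{ij}-\theta^{(\ell)}_{ij}|\le CM_\ell(k_\ell^{-\alpha_\ell}+K^{-\alpha_-}).$$
Since $w_\ell M_\ell^2=v_\ell s_\ell$, we obtain
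$$w_\ell M_\ell^2k_\ell^{-2\alpha_\ell}+2^mk_\ell^2/n\le Cv_\ell(1+ns_\ell)^{1/(1+\alpha_\ell)}/n.$$
Using $x/(1+x)\le\log(1+x)$, we also obtain
$$\sum_{\ell\in T_m}w_\ell M_\ell^2K^{-2\alpha_-}+2^m\log K\le C2^m\log(1+s(T_m)).$$

For a bad layer of $G_m$, take $k_\ell=1$ and $\vartheta^{(\ell)}\equiv1$. The layer has an edge, so $\widehat\rho_\ell\ge2/n^2$ and $2^m/n\le\widehat w_\ell$. Its contribution to $d(\Theta)+\mathrm{pen}(\Theta)$ is therefore at most $Cw_\ell\eta_\ell^2$.

**Summation.** For $u\in(2^{m-3},2^{m-2}]$ we have $T_m\subseteq\{\ell:v_\ell>u\}$. Thus
$$\sum_m2^m\log(1+s(T_m))\le8R_{\rm lab}.$$
Lemma C.1 gives $\sum_m2^m\mathbb E\,\Xi(T_m)/n\le C\sum_\ell v_\ell/n\le CR_{\rm fit}$. Summing (B.3) over the tiers and using (B.1) bounds the expected loss of the good layers as required. Each bad layer, including each empty layer, contributes at most $4F^2w_\ell\le Cw_\ell\eta_\ell^2$. Another use of (B.1) completes the proof. ∎

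### B.2 Proof of Theorem 4.3

It suffices to obtain each of the three terms separately. Every graphon below has the form $1+g$, with $|g|\le1$ and $\iint g=0$. It defines valid probabilities because $\rho_\ell\le1/2$. For the first two terms we bound a Bayes risk, using
$$\delta_w^2(\widetilde{\mathbf f},\mathbf f)\ge\sum_\ell w_\ell\,\delta^2(\widetilde f^{(\ell)},f^{(\ell)}).\tag{B.4}$$
Let $K_0$ be the constant of Lemma C.4.

**The fitting term.** Put $K_\ell=\lceil K_0(ns_\ell)^{1/(2+2\alpha_\ell)}\rceil$ and $\varepsilon_\ell=cM_\ell K_\ell^{-\alpha_\ell}$. Let $X_\ell$ be the $K_\ell$-code given by Lemma C.3 with one stage. Draw the $B_\ell$ independently and uniformly from $\mathcal B_{K_\ell}$, and set $f^{(\ell)}=1+\varepsilon_\ell g_{X_\ell,B_\ell}$. For small $c$, this belongs to $\mathcal F$.

Reveal $\xi_1,\dots,\xi_n$. The Kullback–Leibler divergence of Bernoulli$(p)$ from Bernoulli$(\rho)$ is at most $(p-\rho)^2/\{\rho(1-\rho)\}$. The total information about $B_\ell$ is thus at most $n^2\rho_\ell\varepsilon_\ell^2\le c^2K_\ell^2\le K_\ell^2/100$.

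Apply Lemma C.4 to $(\widetilde f^{(\ell)}-1)/\varepsilon_\ell$. By (B.4), the risk is at least a constant times $\sum w_\ell\varepsilon_\ell^2$. This sum is of order $R_{\rm fit}$, because $ns_\ell\ge1$.

**The label term.** Use the ordering and notation of (4.1). Divide the layers into stages
$$Q_1=\{\ell:\log(1+S_\ell)\le2\},\qquad Q_m=\{\ell:2^{m-1}<\log(1+S_\ell)\le2^m\}\quad(m\ge2).$$
Put $K_m=\lceil K_0\exp\{2^m/(32\alpha_+)\}\rceil$, and take the nested codes $X_m$ of Lemma C.3, up to the last nonempty stage. Draw the $B_m$ independently and uniformly from $\mathcal B_{K_m}$, and set
$$f^{(\ell)}=1+\varepsilon_\ell g_{X_m,B_m},\qquad\varepsilon_\ell^2=\frac{c\,r_\ell}{n\rho_\ell},\qquad\ell\in Q_m.$$

We first check membership of $\mathcal F$. Concavity and the inequality $\log(1+x)\le x/\sqrt{1+x}$ give
$$\frac{r_\ell}{s_\ell}\le\frac{\log(1+S_\ell)}{S_\ell}\le(1+S_\ell)^{-1/2}.$$
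Hence $\varepsilon_\ell\le2\sqrt c\,M_\ell\exp(-2^{m-3})$ for $\ell\in Q_m$. The numbers $b_m$ of Lemma C.3 satisfy
$$b_m^{\alpha_+}\le(8K_0)^{m\alpha_+}\exp(2^{m-4})\le C\exp(2^{m-3}).$$
For small $c$, it follows that $\varepsilon_\ell\le1$ and that $f^{(\ell)}$ is $\text{Hölder}^{\alpha_\ell}(M_\ell)$.

Next, telescoping gives
$$n\sum_{\ell\in Q_m}\rho_\ell\varepsilon_\ell^2\le c2^m\le32c\,\alpha_+\log K_m\le10^{-6}\log K_m$$
for small $c$. Fix $m$, and reveal the norms $\|X_m(\xi_i)\|$ together with all layers outside $Q_m$. These are independent of $B_m$. By Lemma C.3, conditionally on them and on $B_m$, the nonzero vectors $X_m(\xi_i)$ still have independent uniform directions. Lemma C.5 now shows that all the data carry information at most $K_m^2/100$ about $B_m$.

Lemma C.4 therefore applies to every layer under this one prior. By (B.4), the risk is at least a constant times $\sum w_\ell\varepsilon_\ell^2=c\sum v_\ell r_\ell=cR_{\rm lab}$.

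**The alignment term.** We construct two hypotheses from lacunary series, in the spirit of snowflake embeddings [1]. Put $\epsilon=n^{-1/2}$, $t_j=2^{-j}$ and $\kappa=R_{\rm ali}/(4000\epsilon)$. Choose $J$ with $\epsilon/2000<t_J\le\epsilon/1000$. Then
$$\psi(t_j)\ge2\kappa t_j,\qquad0\le j\le J.$$
For $t_j\ge\epsilon$ this follows from the definition of $R_{\rm ali}$. For $t_j<\epsilon$ it follows from $\psi(t_j)\ge(t_j/\epsilon)^2\psi(\epsilon)\ge(t_j/\epsilon)^2R_{\rm ali}$.

Write $\psi=\psi_1+\psi_2+\psi_3$, according to whether $\alpha_\ell\le3/4$, $3/4<\alpha_\ell<1$ or $\alpha_\ell\ge1$. Let $j_0$ be the largest $j\in\{0,\dots,J\}$ with $\psi_2(t_j)\ge\kappa t_j$, or $-1$ if there is none. Define
$$a_{\ell j}=\begin{cases}t_j^{\alpha_\ell},&\alpha_\ell\le3/4,\\ t_{j_0}^{\alpha_\ell-1/2}\,t_j^{1/2}\,\mathbb I(j\le j_0),&3/4<\alpha_\ell<1,\\ \mathbb I(j=0),&\alpha_\ell\ge1,\end{cases}\qquad\Lambda_j=\sum_\ell w_\ell M_\ell^2a_{\ell j}^2.$$
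For $j\le j_0$, we have $\Lambda_j\ge\psi_2(t_{j_0})t_j/t_{j_0}\ge\kappa t_j$. For $j>j_0$, we have $\Lambda_j+t_j^2\Lambda_0\ge\psi_1(t_j)+\psi_3(t_j)\ge\kappa t_j$. In both cases,
$$\Lambda_j+t_j^2\Lambda_0\ge\kappa t_j.\tag{B.5}$$

Let $\phi_{2j}(x)=\sqrt2\cos(2\pi2^jx)$ and $\phi_{2j+1}(x)=\sqrt2\sin(2\pi2^jx)$. Let $\tau$ be the quantile function of the density
$$p(x)=1+\tfrac\epsilon2\cos(44\pi x).$$
The integer $22$ is not of the form $2^j$ or $2^j\pm2^k$. Hence the $\phi_m$ are centred and orthonormal under $p$, as well as under the uniform density. With $\omega=2^{-\alpha_-/2}$, set
$$\lambda_{\ell,2j}=cM_\ell a_{\ell j},\qquad\lambda_{\ell,2j+1}=\omega\lambda_{\ell,2j},$$
$$f_0^{(\ell)}(x,y)=1+\sum_{m=0}^{2J+1}\lambda_{\ell m}\phi_m(x)\phi_m(y),\qquad f_1^{(\ell)}(x,y)=f_0^{(\ell)}(\tau(x),\tau(y)).$$
Note that $\lambda_{\ell,m+1}\le\omega\lambda_{\ell m}$.

Both hypotheses lie in $\mathcal F$ for small $c$. Indeed, both integrate to one and differ from one by at most $CcM_\ell$. The derivatives of $\tau$ of each fixed order are bounded uniformly in $n$, so it suffices to check the smoothness of $f_0^{(\ell)}$.

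- If $\alpha_\ell\le3/4$, use $\sum_jt_j^{\alpha_\ell}\min(1,d/t_j)\le Cd^{\alpha_\ell}$ for points at distance $d$.
- If $3/4<\alpha_\ell<1$, use $\sum_ja_{\ell j}t_j^{-\alpha_\ell}=\sum_{j\le j_0}(t_{j_0}/t_j)^{\alpha_\ell-1/2}\le C$.
- If $\alpha_\ell\ge1$, only the frequency $j=0$ occurs.

The data under $\mathbf f_1$ have the same law as data generated from $\mathbf f_0$ with latent density $p$. This remains true jointly with the ranks, because $\tau$ is increasing. The Kullback–Leibler divergence between the two experiments is therefore at most $n\int(p-1)^2=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

It remains to separate the hypotheses. Fix $\sigma$, and put $\phi_m'=\phi_m\circ\tau\circ\sigma$ and $\gamma_m=\int\phi_m\phi_m'$. The $\phi'_m$ are orthonormal. Let $H_\ell$ and $H_\ell'$ be the operators with kernels $\sum_m\lambda_{\ell m}\phi_m\otimes\phi_m$ and $\sum_m\lambda_{\ell m}\phi_m'\otimes\phi_m'$.

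On the orthogonal complement of $\phi_m'$, the spectrum of $H_\ell'$ is at distance at least $(1-\omega)\lambda_{\ell m}$ from $\lambda_{\ell m}$. As in the Davis–Kahan argument [7],
$$\|H_\ell-H_\ell'\|_{\rm HS}^2\ge\sum_m\|(\lambda_{\ell m}-H_\ell')\phi_m\|^2\ge(1-\omega)^2\sum_m\lambda_{\ell m}^2(1-\gamma_m^2).$$
The numbers $\gamma_m$ are the same in every layer. Sum with the weights $w_\ell$, and use $1-\gamma_m^2\ge1-|\gamma_m|$, (B.5) and Lemma C.6. This gives
$$\delta_w^2(\mathbf f_1,\mathbf f_0)\ge c\inf_\sigma\sum_{j=0}^J\Lambda_j(2-|\gamma_{2j}|-|\gamma_{2j+1}|)\ge c\kappa t_J\ge cR_{\rm ali}.$$
Since $\delta_w$ is a pseudometric, the two-point method [22, Chapter 2] bounds the maximal risk below by $\frac3{32}\delta_w^2(\mathbf f_1,\mathbf f_0)$.

The fitting and alignment arguments both allowed the ranks to be observed, which proves the last assertion. ∎

## C. Lemmas for Proofs of Main Results

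### C.1 Technical Lemmas for Theorem 4.2

We use Talagrand's inequality in the following form [16]. Let $Y_e$ be finitely many independent centred variables. Let $W=\sup_h|\sum_eh_eY_e|$, over a set of vectors satisfying $|h_eY_e|\le b$ and $\mathrm{Var}(\sum_eh_eY_e)\le V$. Then, for a universal $C$ and all $x>0$,
$$\mathbb P\big(W>2\mathbb EW+C\sqrt{Vx}+Cbx\big)\le e^{-x}.$$

**Lemma C.1.** *There is $C_0=C_0(\alpha_+,M_+)$ such that, for every deterministic $T\subseteq[L]$, the nonnegative variable*
$$\Xi(T)=\sup_{K\ge1,\ \mathbf z\in[K]^n}\Big\{\sum_{\ell\in T}\sup_{k\ge1}\big(Z_\ell(\mathbf z,k)-C_0k^2\big)_+-C_0n\log K\Big\}$$
*satisfies $\mathbb E\,\Xi(T)\le C|T|$.*

*Proof.* Condition on the latent variables, fix $\ell,\mathbf z,k$, and put $N=\binom n2\rho_\ell$. The span of $\mathcal V(\mathbf z,k)$ and $\theta^{(\ell)}$ has dimension at most $Ck^2$. Let $\mathcal H$ consist of its elements with entries bounded by $2F$, and let
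$$W_R=\sup\{|\langle E^{(\ell)},h\rangle_n|:h\in\mathcal H,\ \|h\|_n\le R\}.$$
Each of these linear forms has variance at most $FR^2/N$ and summands bounded by $2F/N$. Expanding in an orthonormal basis of the span gives $\mathbb EW_R\le CRk/\sqrt N$.

Take $R^2=C_1(k^2+x)/N$ with $C_1$ large. Talagrand's inequality gives $W_R\le R^2/16$ with probability at least $1-e^{-x}$. On this event, rescaling those $h$ with $\|h\|_n>R$ shows that
$$4|\langle E^{(\ell)},h\rangle_n|\le\tfrac14\max(R^2,\|h\|_n^2),\qquad h\in\mathcal H.$$
Thus $Z_\ell(\mathbf z,k)\le C_1(k^2+x)$ on that event, and so $\mathbb E\exp\{Z_\ell(\mathbf z,k)/(2C_1)\}\le2e^{k^2/2}$.

With $C_0=4C_1$, we obtain
$$\mathbb E\exp\Big\{\frac{\sup_k(Z_\ell(\mathbf z,k)-C_0k^2)_+}{2C_1}\Big\}\le1+2\sum_{k\ge1}e^{-3k^2/2}\le2.$$
The layers are conditionally independent. Hence
$$\mathbb Ee^{\Xi(T)/(2C_1)}\le2^{|T|}\sum_KK^nK^{-2n}\le2^{|T|+1}.$$
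Jensen's inequality finishes the proof, since $\Xi(\emptyset)=0$. ∎

The next lemma combines dyadic matching [8] below a chosen scale with monotone matching above it. For purely convex or concave power costs, see [4, 5, 12].

**Lemma C.2.** *The step functions in Section 3.2 satisfy*
$$\mathbb E\,\delta_w^2(\widehat{\mathbf f},\mathbf f)\le2\,\mathbb E\sum_\ell w_\ell\|\widehat\theta^{(\ell)}-\theta^{(\ell)}\|_n^2+C(R_{\rm ali}+R_{\rm fit}).$$

*Proof.* By Minkowski's inequality, $\psi(|x-y|)^{1/2}$ is a metric. Let $\mathcal W$ be the associated quadratic Wasserstein distance, $\mu_n$ the empirical law of the $\xi_i$, and $\mu$ the uniform law.

Given a coupling of $\mu_n$ and $\mu$, cut $[0,1]$ into short intervals, and divide each among the vertices in the proportions that the coupling prescribes. This yields sets $P_i$ of measure $1/n$ for which $\sum_i\int_{P_i}\psi(|x-\xi_i|)dx$ is arbitrarily close to the cost of the coupling. Let $\sigma$ map $P_i$ onto $((i-1)/n,i/n]$. By (A.1),
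$$\delta_w^2(\widehat{\mathbf f},\mathbf f)\le2\sum_\ell w_\ell\|\widehat\theta^{(\ell)}-\theta^{(\ell)}\|_n^2+8\mathcal W^2(\mu_n,\mu)+4\psi(1)/n,$$
where the last term accounts for the diagonal blocks.

Let $t_*$ attain the minimum in $R_{\rm ali}$, and choose $t=2^{-J}\in(t_*/2,t_*]$. Let $\nu$ be the histogram of $\mu_n$ with cells of length $t$. By the triangle inequality, it suffices to bound $\mathbb E\mathcal W^2(\nu,\mu)$ and $\mathbb E\mathcal W^2(\mu_n,\nu)$.

*Above scale $t$.* Let $F_\nu$ be the distribution function of $\nu$, and put $\Delta=\sup_x|F_\nu(x)-x|$. This is at most the Kolmogorov–Smirnov statistic, so $\mathbb E\Delta^2\le C/n$. Given $\nu$, draw $X\sim\nu$, and let $a,a'$ index the cells containing $X$ and $F_\nu(X)$. Then $|a-a'|\le1+\Delta/t$. Each cell boundary separates the two points with probability at most $\Delta$, so the mean of $|a-a'|$ is at most $\Delta/t$.

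For an independent $V\sim U(0,1)$, the points $t(a-V)$ and $t(a'-V)$ couple $\nu$ and $\mu$. Their cost is at most $\psi(t)|a-a'|^2$. Since $t\ge n^{-1/2}/2$,
$$\mathbb E\mathcal W^2(\nu,\mu)\le\psi(t)\,\mathbb E\Big(\frac\Delta t+\frac{\Delta^2}{t^2}\Big)\le\frac{C\psi(t)}{t\sqrt n}\le CR_{\rm ali}.$$

*Below scale $t$.* Starting at a very fine dyadic level, match as much of $\mu_n$ and $\nu$ as possible within each cell, and pass the remainder to the next coarser level. Everything is matched by level $J$. The mass left after level $j+1$ is $\frac12\sum_D|\mu_n(D)-\nu(D)|$, summed over the cells of that level. Comparing both measures with $\mu$ bounds its mean by $\min\{1,(2^{j+1}/n)^{1/2}\}$. Letting the starting level tend to infinity gives
$$\mathbb E\mathcal W^2(\mu_n,\nu)\le C\sum_\ell w_\ell M_\ell^2\sum_{j\ge J}2^{-2\beta_\ell j}\min\{1,(2^j/n)^{1/2}\}.$$

If $\beta_\ell\ge1/3$, the inner sum is at most $Cn^{-1/2}t^{2\beta_\ell-1/2}\le Cn^{-1/2}t^{2\beta_\ell-1}$. These layers contribute at most $CR_{\rm ali}$.

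If $\alpha_\ell<1/3$, put $\gamma=2\alpha_\ell/(1+\alpha_\ell)<1/2$, and use $\min(1,x^{1/2})\le x^\gamma$. Since $2\alpha_\ell-\gamma\ge\alpha_-^2$, the inner sum is at most $Cn^{-\gamma}$. Finally, $\rho_\ell M_\ell^2\le M_+^2$ gives
$$M_\ell^2n^{-\gamma}\le CM_\ell^2(ns_\ell)^{-\gamma/2}=C(ns_\ell)^{1/(1+\alpha_\ell)}/(n^2\rho_\ell).$$
These layers contribute at most $CR_{\rm fit}$. ∎

### C.2 Technical Lemmas for Theorem 4.3

The first lemma stores several independent labels smoothly in one latent variable.

**Lemma C.3 (Nested codes).** *For any finite sequence of positive integers $K_1,K_2,\dots$, there are $K_m$-codes $X_m$ with the following properties.*

*i) Given $\|X_m(\xi)\|=a$ and all $X_{m'}(\xi)$ with $m'\ne m$, the vector $X_m(\xi)$ is uniform on $\{\pm ae_1,\dots,\pm ae_{K_m}\}$.*

*ii) Put $b_m=\prod_{i\le m}4K_i$. For $0<\alpha\le\alpha_+$ and $B\in\mathcal B_{K_m}$, the function $g_{X_m,B}$ is $\text{Hölder}^\alpha(Cb_m^\alpha)$.*

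*Proof.* Call $[0,1]$ the plateau of stage zero. Divide each plateau of stage $m-1$ into $2K_m$ equal cells, and assign them the signed basis vectors in a fixed order. On the cell assigned $u$, put $X_m(x)=a(x)u$.

Here $a$ is the same up to translation on every cell. It equals one on the central fraction $1-2^{-m}$ of the cell. On either side, it falls to zero along a rescaled copy of a fixed smooth ramp that is flat at both ends. These central parts are the plateaus of stage $m$. Outside the cells, put $X_m=0$.

The plateaus of stage $m$ have total length $\prod_{i\le m}(1-2^{-i})\ge1/4$. Now permute the $2K_m$ cells by translations, in the same way in every plateau of stage $m-1$. This preserves Lebesgue measure and $\|X_m\|$. It preserves the earlier codes, which are constant on each such plateau. It also preserves the later codes, which repeat in every cell. This proves i), and shows that $X_m$ is a code.

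Each ramp has width at least $1/(8b_m)$, and only one coordinate of $X_m$ is nonzero on a cell. Hence the derivatives of $g_{X_m,B}$ of order $j\le\lceil\alpha_+\rceil$ are bounded by $Cb_m^j$. With $q=\lceil\alpha\rceil-1$, property ii) follows from $b_m^q\min(1,b_md)\le b_m^\alpha d^{\alpha-q}$. ∎

The next lemma adapts the random-matrix packing arguments of [15, 17].

**Lemma C.4.** *There are absolute constants $K_0$ and $c_0>0$ with the following property. Let $X$ be a $K$-code with $K\ge K_0$, and let $B$ be uniform on $\mathcal B_K$. If a random function $\widetilde g$ satisfies $I(B;\widetilde g)\le K^2/100$, then $\mathbb E\,\delta^2(\widetilde g,g_{X,B})\ge c_0$.*

*Proof.* For a symmetric matrix with zero diagonal and independent uniform signs above it, Hoeffding's inequality gives $\mathbb P(|x^{\rm T}Bx|>4\sqrt K)\le2e^{-4K}$ for each unit vector $x$. A $1/4$-net of size $9^K$ then shows that $\mathcal B_K$ contains at least half of all such matrices.

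Fix $B'$, and suppose that $\delta(g_{X,B'},g_{X,B})<1/32$, witnessed by $\sigma$. For $a\in[K]$, draw $x_a$ independently and uniformly from $\{X=e_a\}$, a set of measure at least $1/(8K)$. Then
$$\mathbb E\sum_{a<b}\{B_{ab}-g_{X,B'}(\sigma(x_a),\sigma(x_b))\}^2\le\frac{(8K)^2}{2\cdot32^2}\le\frac14\binom K2.$$
Write $X(\sigma(x_a))$ as a nonnegative multiple of a signed basis vector $u_a$. A summand is at least one whenever $B_{ab}\ne u_a^{\rm T}B'u_b$. So, for one of the $(2K)^K$ choices of $(u_a)$, at most a quarter of the pairs disagree.

For fixed $(u_a)$ and independent uniform signs, the pairs disagree independently, each with probability at least $1/2$. Hoeffding's inequality therefore gives, for $B$ uniform on $\mathcal B_K$ and $K$ large,
$$\mathbb P\{\delta(g_{X,B'},g_{X,B})<1/32\}\le2(2K)^Ke^{-K(K-1)/16}\le e^{-K^2/32}.$$
By the triangle inequality, every open $\delta$-ball of radius $1/64$ has prior probability at most $e^{-K^2/32}$. Fano's inequality yields
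$$\mathbb P\{\delta(\widetilde g,g_{X,B})<1/64\}\le\frac{K^2/100+\log2}{K^2/32}\le\frac12$$
for large $K$, which proves the claim. ∎

We next use the second moment method, as in [2]. We bound mutual information, so we do not need contiguity, and the bound is uniform in $K$ and in the number of layers.

**Lemma C.5.** *Let $K\ge2$, and fix $a_1,\dots,a_n\in[0,1]$. Let $X_i=a_iu_i$, where the $u_i$ are independent uniform signed basis vectors of $\mathbb R^K$. Let $B\in\mathcal B_K$ be independent of them. Suppose that the layers $\ell\in Q$ have conditionally independent edges with probabilities $\rho_\ell(1+\varepsilon_\ell X_i^{\rm T}BX_j)$, where $\rho_\ell\le1/2$ and $0\le\varepsilon_\ell\le1$. If*
$$n\sum_{\ell\in Q}\rho_\ell\varepsilon_\ell^2\le c_1\log K,\qquad c_1=10^{-6},$$
*then $I(B;(A^{(\ell)})_{\ell\in Q})\le K^2/100$.*

*Proof.* Let $P_B$ be the law of the layers given $B$, and let $P_0$ be their law when all $\varepsilon_\ell=0$. The information is at most $\max_B\log\mathbb E_0(dP_B/dP_0)^2$.

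Fix $B$. Let $(X_i')$ be an independent copy of $(X_i)$, and put $D=\sum_iX_i\otimes X_i'\in\mathbb R^{K^2}$. Since $B$ has zero diagonal,
$$\mathbb E_0\Big(\frac{dP_B}{dP_0}\Big)^2=\mathbb E\prod_{\ell\in Q}\prod_{i<j}\Big\{1+\frac{\rho_\ell\varepsilon_\ell^2}{1-\rho_\ell}(X_i^{\rm T}BX_j)(X_i'^{\rm T}BX_j')\Big\}\le\mathbb E\exp\Big\{\frac{c_1\log K}n\,|D^{\rm T}(B\otimes B)D|\Big\}.$$

Put $\varphi(x)=|x|\min(1,K|x|/n)$. Split $D=D'+D''$, where $D'$ retains the coordinates of absolute value at most $n/K$. The matrix $B\otimes B$ has operator norm at most $64K$ and entries bounded by one. Also $\|D\|_1\le n$. Therefore
$$|D^{\rm T}(B\otimes B)D|\le64K\|D'\|_2^2+2n\|D''\|_1\le64n\sum_{b=1}^{K^2}\varphi(D_b).$$

We now make the coordinates independent. In distribution, $D=\sum_ia_i^2Y_{i1}$, where the $Y_{ij}$ are independent uniform signed basis vectors of $\mathbb R^{K^2}$. Take independent Poisson variables $\Pi_i$ with $\mathbb P(\Pi_i\ge1)=a_i^2/2$. Their means are at most one. The vector $\widetilde D=\sum_i\sum_{j\le\Pi_i}Y_{ij}$ has i.i.d. coordinates, and $D=\mathbb E(2\widetilde D\mid Y_{11},\dots,Y_{n1})$.

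Let $\Phi(x)$ equal $Kx^2/n$ for $|x|\le n/K$, and $2|x|-n/K$ otherwise. This function is convex, with $\varphi(x)\le\Phi(x)$ and $\Phi(2x)\le8\varphi(x)$. Jensen's inequality gives
$$\mathbb E_0(dP_B/dP_0)^2\le\big(\mathbb Ee^{\gamma V}\big)^{K^2},\qquad V=\varphi(\widetilde D_1)\log K,\quad\gamma=512c_1.$$

With $\mu=n/K^2$, we have $\mathbb Ee^{u\widetilde D_1}\le\exp\{\mu(\cosh u-1)\}$. Chernoff's bound with $u=\log(1+x/\mu)$, followed by concavity of the logarithm, gives
$$\mathbb P(|\widetilde D_1|\ge x)\le2\exp\{-\tfrac x2\log(1+K^2x/n)\}\le2\exp\{-\tfrac12\varphi(x)\log K\}.$$
Thus $\mathbb P(V\ge y)\le2e^{-y/2}$, and $\mathbb Ee^{\gamma V}\le1+8\gamma$. The information is at most $8\gamma K^2\le K^2/100$. ∎

**Lemma C.6.** *Let $\phi_m$, $p$ and $t_j$ be as in Section B.2, with $t_J\le\epsilon/1000$, and let $\Lambda_j\ge0$ satisfy (B.5). Take any coupling of $x\sim U(0,1)$ and $x'\sim p$, and put $\gamma_m=\mathbb E\phi_m(x)\phi_m(x')$. Then*
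$$\Gamma:=\sum_{j=0}^J\Lambda_j(2-|\gamma_{2j}|-|\gamma_{2j+1}|)\ge\kappa t_J/8.$$

*Proof.* Suppose that $\Gamma<\kappa t_J/8$. Replacing $x'$ by $\pm x'$ or $1/2\pm x'$ modulo one preserves its law and every $|\gamma_m|$. We may therefore assume that $\gamma_0,\gamma_1\ge0$.

Let $d\in[0,1/2]$ be the distance between $x$ and $x'$ on the circle $\mathbb R/\mathbb Z$, and put $\Delta_j=4\sin^2(\pi2^jd)$. Then
$$\mathbb E\Delta_j=2-\gamma_{2j}-\gamma_{2j+1},\qquad\Delta_{j+1}\le4\Delta_j.$$
In particular, $t_j^2\Delta_j\le\Delta_0$. So (B.5) gives
$$\kappa t_j\Delta_j\le\Lambda_j\Delta_j+\Lambda_0\Delta_0.\tag{C.1}$$

Suppose that $\gamma_{2j},\gamma_{2j+1}\ge0$ for some $j<J$. Taking expectations in (C.1) gives $\kappa t_j\mathbb E\Delta_j\le2\Gamma$, so $\mathbb E\Delta_j<1/4$ and $\mathbb E\Delta_{j+1}<1$. As every $\gamma_m\le1$, this forces $\gamma_{2j+2},\gamma_{2j+3}>0$. By induction, all the $\gamma_m$ are nonnegative, and $\Gamma=\mathbb E\sum_j\Lambda_j\Delta_j$.

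If $d\ge t_J$, choose $j\in\{0,\dots,J\}$ with $t_j/4<d\le t_j/2$. Then $\Delta_j\ge2$, and (C.1) yields $\sum_i\Lambda_i\Delta_i\ge\kappa t_j\ge2\kappa d$. Hence $\Gamma\ge2\kappa(\mathbb Ed-t_J)$. On the other hand,
$$44\pi\,\mathbb Ed\ge\mathbb E\cos(44\pi x')-\mathbb E\cos(44\pi x)=\epsilon/4.$$
Thus $\mathbb Ed\ge\epsilon/(176\pi)\ge1.5\,t_J$, and $\Gamma\ge\kappa t_J$. This is a contradiction. ∎
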